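\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\idx}{\mathcal{I}}
\newcommand{\sat}{\textbf{sat}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{\LARGE \bf
Sharp Cascade Thresholds on Lattices for the Nonlinear Opinion Dynamics Relaxation of the Two-Neighbor Threshold Model
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nonlinear Opinion Dynamics (NOD) relaxation of the Linear Threshold Model (LTM) lets agents signal before they activate. At weak coupling it reproduces the cascades of the LTM. We determine how stronger coupling changes the onset of full cascades for the two-neighbor rule on the $d$-dimensional torus of side $L$ with independent random seeds. There is a critical coupling, at which a flat front of active agents loses its equilibrium. Below it, the critical seed density has the same order as in the LTM. For agent thresholds in $(1,4/3]$ we find the sharp constant, a step function of the coupling, everywhere except at its jumps. Above the critical coupling the density is polynomially small. At the critical coupling we prove, for $d=2,3,4$, a sharp threshold of order $(\log L)^{1-d}(\log\log L)^{-d}$ with an explicit constant, and we show that this law fails for $d\geq5$. No translation-invariant finite-range threshold model in the plane obeys this law. We then show that the same sharp threshold holds without seeds, for constant inputs above an explicit level that lies strictly below the threshold of an isolated agent.
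\end{abstract}

\section{Introduction}

A central question about complex contagion is how many initiators a large group needs before a behavior spreads to everyone \cite{granovetter,watts,centola}. It is usually studied in the Linear Threshold Model (LTM), where an agent is silent until it activates. Belaustegui, Sinhmar, Kong, Hein and Leonard \cite{source} introduced a relaxation of the LTM, based on Nonlinear Opinion Dynamics (NOD) \cite{nod}, in which inactive agents also signal. They proved that its cascades contain those of the LTM and generically equal them at weak coupling. Their simulations show that subthreshold signaling can turn a partial cascade into a full one, and can start a cascade with no seeds. This raises the question of whether such signaling only adjusts the predictions of threshold models or produces different laws at large scale.

We answer this question for the two-neighbor rule on the torus of side $L$, where the discrete theory is precise enough to allow an exact comparison. Both outcomes occur, depending on the coupling.

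Previous work on this rule, known as bootstrap percolation, began its finite-size theory with the order $(\log L)^{1-d}$ of the critical seed density \cite{AL}. Holroyd \cite{holroyd} found the sharp planar threshold $\pi^2/(18\log L)$. Sharp thresholds are now known in all dimensions \cite{BBDM} and for a broad class of symmetric planar rules \cite{DH}, and the possible orders of magnitude are classified for all finite-range planar rules \cite{BSU,BBPS,BDMS}. Closest to our work, Holroyd, Liggett and Romik \cite{HLR} obtained the constants $\pi^2/(3r(r+1))$ for automata with cross-shaped neighborhoods. All these results concern binary states and a bounded interaction range. For continuous states, it is classical that lattice fronts can be pinned \cite{keener} and that they depin through a bifurcation \cite{CB}. Linear threshold cascades also give sufficient conditions for adoption in another continuous opinion model \cite{munif}. We know of no earlier sharp nucleation threshold for a lattice differential equation outside the regime where it coincides with an automaton.

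The mechanism is as follows. An active region is surrounded by a tail of partly excited agents, and so is each seed. When these tails overlap enough, the front advances toward the seed. We call the largest distance at which this happens the \textit{capture range}. In the LTM it equals $2$. At the critical coupling the front sits exactly at a saddle-node bifurcation, and for $d\leq4$ its capture range grows like the logarithm of its width. An active region therefore senses farther as it grows.

The paper makes four contributions, for a common agent threshold $\tau\in(1,2)$ and $d\geq2$.
\begin{enumerate}[label=\roman*)]
\item We identify a critical coupling. The critical density has order $(\log L)^{1-d}$ below it and is polynomially small above it.
\item Below the critical coupling, for $\tau\leq4/3$ and away from the jumps of the capture range $r$, we find the sharp threshold. In the plane it is $\pi^2/(3r(r+1)\log L)$, and $r$ has infinitely many jumps.
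\item At the critical coupling we find the sharp threshold for $d\leq4$ and show that its form changes for $d\geq5$. In the plane it is
$$\frac{\pi^2\kappa^2}{27\,\log L\,(\log\log L)^2},$$
where $\kappa$ is the decay rate of the tail. This lies outside every finite-range universality class.
\item At the critical coupling and for $d\leq4$, we prove that constant subthreshold inputs above an explicit level have the same sharp threshold as fully active seeds.
\end{enumerate}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:LTM} recalls the discrete theory. Section~\ref{sec:NOD} defines the critical coupling and the capture range, and Section~\ref{sec:boxes} determines when active boxes grow. The thresholds are proved in Section~\ref{sec:thresholds}. Section~\ref{sec:beyond} treats universality and subthreshold inputs, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}
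\textbf{Sites and sets:} We fix $d\geq2$ and write $\T_L:=(\Z/L\Z)^d$. A site $x=(x',x_d)$ has \textit{height} $x_d$. We put $e:=(0,\dots,0,1)$ and $H:=\{x_d\leq0\}$. Distances use the maximum norm $|\cdot|$. A \textit{box} $R$ is a product of integer intervals, and $\per(R)$ is the sum of its $d$ side lengths. A \textit{layer} is obtained by fixing one coordinate.
\textbf{Operators:} $A$ is the nearest-neighbor adjacency operator, $\Delta$ is the discrete Laplacian in $x'$, and $\Ind$ denotes an indicator.
\textbf{Constants:} $c,C>0$ may change between lines and may depend on fixed parameters, but not on quantities tending to $0$ or $\infty$. We write $f\asymp g$ for $cg\leq f\leq Cg$.

\section{The Linear Threshold Model on the Lattice}\label{sec:LTM}
Give every agent of $\T_L$ the threshold $\tau\in(1,2)$. In the LTM an agent then activates once two of its neighbors are active. Consequently, one active site adjacent to a face of an active box adds a whole layer to the box. Likewise, the $d$ edges at one corner of a cube activate the cube.

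\begin{definition}
Let the seed set $\idx$ contain each site independently with probability $p$. The \textbf{critical density} $p_c(L)$ is the least $p$ at which a full cascade, meaning activation of all of $\T_L$, has probability at least $1/2$. We call $p^*(L)$ a \textbf{sharp threshold} if, for every $\varepsilon\in(0,1)$, this probability tends to $1$ at $(1+\varepsilon)p^*$ and to $0$ at $(1-\varepsilon)p^*$.
\end{definition}

The growth of a box is stopped by runs of layers without seeds. For an integer $r\geq1$ let $G_r(y)$, $y>0$, be the decreasing solution $G$ of
$$e^{-G}(1-e^{-G/r})=e^{-y}(1-e^{-y/r}),$$
and let $G_\infty$ be the decreasing solution of $Ge^{-G}=ye^{-y}$. Put
$$\Lambda_{d,r}:=\int_0^\infty G_r(z^{d-1})\,dz .$$
The next statement is a rescaling of \cite[Lemmas 9 and 15, Theorem 1, and Theorem 6 with its proof]{HLR}.

\begin{proposition}\label{prop:HLR}
Each $G_r$ is convex, and $G_r\to G_\infty$ pointwise. If $n$ layers are independently empty with probability $e^{-y/r}$, then the probability that no $r$ consecutive layers are empty lies between $e^{-nG_r(y)/r}$ and $e^{-(n-r+1)G_r(y)/r}$. Moreover, $\Lambda_{2,r}=\frac{\pi^2r}{3(r+1)}$ and $\Lambda_{2,\infty}=\frac{\pi^2}{3}$.
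\end{proposition}

Requiring a nonempty layer in each block of $\lceil r/2\rceil$ layers gives $G_r(y)\leq-2\log(1-e^{-y/2})$. Hence $\Lambda_{d,r}\to\Lambda_{d,\infty}<\infty$.

\section{The NOD Framework on the Lattice}\label{sec:NOD}
\subsection{Model Definition and Barriers}
An NOD relaxation of this LTM \cite[Definition 3]{source} is the system
\begin{equation}\label{eq:NOD}
\dot z_x=-z_x+\sat\big(\mu z_x+kz_x^2+\gamma(Az)_x+b_x\big),
\end{equation}
where $\sat$ clips to $[0,1]$, $k\geq1$, $\gamma>0$ and $\mu=1-2\sqrt{\gamma k\tau}>0$. The constant input $b\geq0$ is zero unless stated otherwise. Seeds start at $1$ and other agents at $0$. An agent is \textit{active} if $z_x\to1$. Put
$$\sigma:=\sqrt\tau,\qquad \eta:=\sqrt{\gamma/k},\qquad a:=\sigma-(d-1)\eta .$$
We call $\eta$ the \textit{coupling}. The condition $\mu>0$ reads $2k\sigma\eta<1$. With $z=\eta u$, the unsaturated right side of \eqref{eq:NOD} is $\gamma\Phi(u)+b$, where
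$$\Phi(u):=u^2-2\sigma u+\eta Au .$$

Let $\psi(y):=\sigma-\sqrt{\tau-y}$ for $y\leq\tau$, and $\psi(y):=1/\eta$ for $y>\tau$. Given a seed set $S$, start from $\eta^{-1}\Ind_S$ and iterate
\begin{equation}\label{eq:iter}
u\mapsto\psi(\eta Au+b/\gamma)\quad\text{off }S,
\end{equation}
keeping $u=1/\eta$ on $S$. Since $\psi$ is nondecreasing and left-continuous, the iterates increase to a fixed point, the \textit{limit state}.

\begin{proposition}
On $\T_L$, the solution of \eqref{eq:NOD} converges to $\eta u$, where $u$ is the limit state.
\end{proposition}
\begin{proof}
The system is cooperative, $\dot z(0)\geq0$, and $\eta u\geq z(0)$ is an equilibrium. So $z$ increases to an equilibrium $\eta v\leq\eta u$. Where $v<1/\eta$, the value $v$ is a root of $v^2-2\sigma v+y=0$ with $y=\eta Av+b/\gamma$. Hence $v\geq\psi(y)$ everywhere, and $v$ dominates all iterates of \eqref{eq:iter}.
\end{proof}

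We use \eqref{eq:iter} to define cascades also on $\Z^d$ and for all $\eta<1/\sigma$. At inactive sites, $u\leq\sigma$ and $\Phi(u)=-b/\gamma$. Each activation takes finitely many steps, so it depends only on a bounded neighborhood. The active set increases with $S$, $b$ and $\eta$, and contains every site with two active neighbors.

\begin{definition}
A set $S$ is \textbf{closed} if it activates no other site when $b=0$. A \textbf{barrier} for $S$ is a function $v\geq0$ with $v\geq1/\eta$ on $S$ and $\Phi(v)\leq0$ off $S$.
\end{definition}

Off $S$, a barrier satisfies $\eta Av\leq\tau$ and $v\geq\psi(\eta Av)$. So $S$ is closed if and only if it has a barrier. We build barriers from three facts: $\Phi$ is convex; $\Phi(v+w)=\Phi(v)+\Phi(w)+2vw$; and $\Phi(v)(x)\leq\Phi(w)(x)$ whenever $v\leq w$ with equality at $x$.

\begin{lemma}\label{lem:strict}
If $S$ is closed at a coupling $\eta'>\eta$, then at coupling $\eta$ it has a barrier $v\leq1/\eta$ with $\Phi(v)\leq-c_0v$ off $S$, where $c_0:=(\eta'-\eta)\eta'/(2\sigma)$.
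\end{lemma}
\begin{proof}
Take the limit state at $\eta'$ and reset it to $1/\eta$ on $S$. For $x\notin S$, $-\Phi(v)(x)$ equals $\eta'-\eta$ times the sum of $v$ over the neighbors of $x$ outside $S$. There is such a neighbor $y$, and the equation at $y$ gives $2\sigma v(y)\geq\eta'v(x)$.
\end{proof}

\subsection{The Pinned Front and the Critical Coupling}
For $\eta\leq\eta_1:=(\sigma-1)/(d-1)$ we have $a\geq1$ and $\eta<\sqrt2-1$. Define $\kappa>0$ by $\eta\cosh\kappa=a$. For $t\in[0,a]$ consider
\begin{equation}\label{eq:tail}
Y_1=t,\qquad Y_j=\frac{Y_j^2+\eta(Y_{j-1}+Y_{j+1})}{2a}\quad(j\geq2).
\end{equation}
The right side maps sequences $(Y_j)_{j\geq2}$ with values in $[0,1/2]$ to sequences with values in $[0,0.44]$, with Lipschitz constant below $0.92$. So it has a unique fixed point $Y(t)$, which is smooth and increasing in $t$ and $\eta$. Comparison with a constant gives $Y_2\leq t$, so $Y_j$ decreases in $j$. The remaining equation for a flat front is $E(t,\eta)=0$, where
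$$E(t,\eta):=t^2-2at+1+\eta Y_2(t).$$
The function $\min_tE$ is negative for small $\eta$ and positive at $\eta_1$. Also, $E(0,\eta)=1$, and $E$ is strictly increasing in $\eta$ for $t>0$.

\begin{definition}
The \textbf{critical coupling} $\eta_c\in(0,\eta_1)$ is the unique zero of $\min_{t\in[0,a]}E(t,\eta)$.
\end{definition}

\begin{remark}
Relaxations with $k=1$ exist below, at and above $\eta_c$ whenever $2\sigma\eta_c<1$. This holds if $d\geq3$, or if $d=2$ and $\tau\leq9/5$.
\end{remark}

\begin{proposition}\label{prop:front}
For $\eta\leq\eta_c$, the set $H$ has a barrier $U(x)=U_{x_d}$ with $U=1/\eta$ on $H$, $\Phi(U)=0$ off $H$, and $U_j\asymp e^{-\kappa j}$ for $j\geq1$. For $\eta=\eta_c$ there is also a sequence with $\varphi_0=0$, $\varphi_j\asymp e^{-\kappa j}$ for $j\geq1$, and
\begin{equation}\label{eq:null}
2(U_j-a)\varphi_j+\eta(\varphi_{j-1}+\varphi_{j+1})=0\quad(j\geq1).
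\end{equation}
\end{proposition}
\begin{proof}
Let $U_j:=Y_j(t)$ for a zero $t$ of $E$. At $\eta_c$ this zero is a minimum. It is interior, since $E(0,\eta)=1$ and $\partial_tE(a,\eta)>0$. Put $\varphi_j:=Y_j'(t)>0$. Then \eqref{eq:null} is $\partial_tE=0$ for $j=1$, and the derivative of \eqref{eq:tail} for $j\geq2$.

For $j\geq2$, both sequences are bounded positive solutions of $\eta(y_{j-1}+y_{j+1})=(2a-q_j)y_j$, with $q_j=U_j$ or $2U_j$. As $2a-q_j\geq1>2\eta$, they decay exponentially. So $q_j$ is summable, and the standard asymptotics of linear recurrences give $y_j\asymp e^{-\kappa j}$.
\end{proof}

A single seed has a barrier with almost the same decay rate and with room to spare.

\begin{lemma}\label{lem:point}
For $\eta\leq\eta_c$ and $\kappa'<\kappa$ there are $\delta>0$ and $P\geq0$ with $P(0)=1/\eta$, $\Phi(P)\leq-\delta P$ off $0$, and $P(x)\leq Ce^{-\kappa'|x|}$.
\end{lemma}
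\begin{proof}
Solve \eqref{eq:tail} with $t=1$ and with $a-\delta/2\geq1$ in place of $a$. Let $P=1$ at the neighbors of $0$, $P=5/8$ at the other sites with $|x|=1$, and $P=Y_{|x|}$ for $|x|\geq2$. At these three kinds of sites, $\Phi(P)$ is at most
$$2-2\sigma+\tfrac58(2d-1)\eta,\qquad \tfrac{25}{64}-\tfrac54a+2\eta,\qquad-\delta P,$$
respectively. The first two numbers are negative because $\sigma-1\geq(d-1)\eta$ and $\eta<\sqrt2-1$. Take $\delta$ small.
\end{proof}

\subsection{The Capture Range}
\begin{definition}
For $\eta<\eta_c$, the \textbf{capture range} $r(\eta)$ is the largest $r$ such that none of the sets $H\cup\{je\}$, $1\leq j\leq r$, is closed. We write $\bar r(\eta)$ for the largest $j$ such that $H\cup\{je\}$ is not closed.
\end{definition}

\begin{proposition}\label{prop:range}
Let $\eta<\eta_c$.
\begin{enumerate}[label=\roman*)]
\item The functions $r,\bar r$ are nondecreasing, $2\leq r\leq\bar r<\infty$, and $r=2$ for small $\eta$.
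\item If $1\leq j\leq r$, then $H\cup\{je\}$ activates a site of height $1$.
\item If $\tau\leq4/3$, then $r=\bar r$.
\end{enumerate}
\end{proposition}
\begin{proof}
i) Monotonicity is clear, and the two-neighbor rule gives $r\geq2$. For small $\eta$, the value $\sigma$ off $H\cup\{3e\}$ defines a barrier. Let $v_0$ be the barrier for $H$ given by Lemma~\ref{lem:strict}. It decays exponentially by Proposition~\ref{prop:front}. For large $j$, every site satisfies $2v_0\leq\delta$ or $2P(\cdot-je)\leq c_0$. So $v_0+P(\cdot-je)$ is a barrier for $H\cup\{je\}$.

ii) Let $j\geq2$. By induction and translation it suffices to find an active site with height in $[1,j-1]$. Some $y\notin H\cup\{je\}$ is active, and $y_d\leq j$ because $H+je$ is closed. Suppose $y_d=j$ and, by symmetry, $y_1\geq1$. Reflect across the hyperplane $x_1+x_d=j+y_1-1$. Each site of $H\cup\{je\}$ beyond this hyperplane is mapped into $H$, and no edge jumps over the hyperplane. By induction on \eqref{eq:iter}, the value at any site beyond it is at most the value at the image. So the image of $y$, which has height $j-1$, is active.

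iii) Let $H\cup\{je\}$ be closed, with limit state $v$. Then $j\geq3$. We construct a barrier for $H\cup\{s\}$, where $s=(j+1)e$. Note that $2d\eta\leq4(\sigma-1)<0.62$.

Let $w=v$ below height $j$ and $w=\min(v,\eta)$ elsewhere. Where the truncation acts, $\Phi(w)\leq\eta(2d\eta-\sigma)<0$. Thus $\Phi(w)\leq0$ off $H$, and $\Phi(w)\leq-(1-\eta^2)$ at $(j-1)e$.

Let $Q$ be the least nonnegative solution of $Q=\eta AQ$ off $s$ with $Q(s)=1/\eta$. Summing the iteration that defines it gives
$$\eta\sum_{x\neq s}Q(x)\leq\frac{2d\eta}{1-2d\eta}<1.64 .$$
Heights $j$ and $j+2$ carry equal mass, so $m:=\eta\sum_yQ(y,j)<1-\eta^2$. Let $\bar w$ be the average of the translates $w(\cdot-(y,0))$ with weights $\eta Q(y,j)/m$. By convexity, $\Phi(\bar w)\leq0$ off $H$, and $\Phi(\bar w)(y,j-1)\leq-\eta Q(y,j)$.

Hence $F:=\bar w+Q\,\Ind(x_d\geq j)$ satisfies $\Phi(F)\leq0$ at heights $1,\dots,j-1$. At a site $x\neq s$ with $x_d\geq j$ and $F(x)\leq\sigma$,
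$$\Phi(F)\leq Q(\bar w+F-2\sigma+1)\leq Q(1+\eta-\sigma)\leq0 .$$
Finally, $v(\cdot-e)$ is a barrier for $(H+e)\cup\{s\}$. It is at most $\sigma$ off that set and exceeds $F$ at height $1$. So $\min(F,v(\cdot-e))$ is a barrier for $H\cup\{s\}$.
\end{proof}

\section{Growth and Confinement of Active Boxes}\label{sec:boxes}
\subsection{When a Face Advances}
At the critical coupling we apply the test function method \cite{MP} to the neutral mode $\varphi$.

\begin{lemma}\label{lem:grow}
Consider a limit state $u$ on $\Z^d$, or on $\T_L$ with $L>2\rho+4$, for any seeds and inputs. Suppose all sites $(x',0)$ with $|x'|\leq\rho+1$ are active. Then some site $(x',1)$ with $|x'|\leq\rho+1$ is active in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item $\eta<\eta_c$, $\rho\geq C$, and $je$ is active for some $1\leq j\leq r(\eta)$.
\item $\eta=\eta_c$, and $je$ is active or has a fixed input $\gamma\beta>0$, for some $1\leq j\leq\kappa^{-1}(5-d)\log\rho-C$.
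\item $\eta>\eta_c$ and $\rho\geq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Case a) follows from Proposition~\ref{prop:range} ii), since activation is local and $H$ acts only through height $0$.

In the other cases suppose the conclusion fails. Let $\Phi_c$, $U$, $\varphi$ refer to the coupling $\eta_c$. Let $\bar u$ equal $1/\eta_c$ at height $0$, $u$ at height $1$, and $\min(u,1)$ above. Consider the sites with $|x'|\leq\rho$ and $1\leq x_d\leq\rho$. If $x_d\geq2$ and $u(x)\geq1$, then
$$\Phi_c(\bar u)(x)\leq1-2\sigma+(2d-1)\eta_c+\eta_c\sigma\leq\tau-2<0,$$
because $(d-1)\eta_c\leq\sigma-1$. Otherwise $x$ is inactive, and $\Phi_c(\bar u)(x)\leq\Phi(u)(x)=-b_x/\gamma$. In case c) we also have $\Phi_c(\bar u)\leq-(\eta-\eta_c)\psi(1)$ at height $1$.

Let $\chi(x'):=(1-\norm{x'}_2^2/\rho^2)_+^4$ and
$$S:=\sum_{1\leq x_d\leq\rho}\varphi_{x_d}\,\chi(x')\,\Phi_c(\bar u)(x).$$
Then $S\leq-ce^{-\kappa j}$ in case b), and $S\leq-c\rho^{d-1}$ in case c).

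On the other hand, put $w:=\bar u-U$, which is bounded and vanishes at height $0$. Summation by parts and \eqref{eq:null} give
$$S=\sum_{1\leq x_d\leq\rho}\varphi_{x_d}\big(\chi w^2+\eta_cw\Delta\chi\big)+O(\rho^{d-1}e^{-\kappa\rho}).$$
The function $\Delta\chi$ is supported on $|x'|\leq\rho+1$ and bounded by $C(\rho^{-2}\chi^{1/2}+\rho^{-4})$. Completing the square shows that each bracket is at least $-C\rho^{-4}$. So $S\geq-C\rho^{d-5}$, a contradiction.
\end{proof}

\subsection{When a Face Stays Pinned}
The matching statement must allow several seeds above a face, and must leave room for the influence of the rest of the network.

\begin{definition}
Integers $(r,K,M,\ell)$ with $2\leq r\leq K\leq\ell/4$ are \textbf{confining} if the following holds for some $\theta\in(0,1/2]$. Let $\Sigma$ be any set of at most $M$ sites in $\{|x'|\leq\ell,\ r<x_d\leq2K\}$ with mutual distances above $10K$. Then there is $V\geq0$ on $\{|x|\leq2\ell+1\}$ such that $V\geq1/\eta$ on $H\cup\Sigma$,
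\begin{equation}\label{eq:conf}
\Phi(V)\leq-2\theta V+\theta/4
\end{equation}
at all other sites with $|x|\leq2\ell$, and $V\leq\theta/(8d)$ at distance at least $K$ from $H\cup\Sigma$.
\end{definition}

\begin{lemma}\label{lem:face}
Put $\nu:=\max(5-d,0)$.
\begin{enumerate}[label=\alph*)]
\item If $\eta<\eta'<\eta_c$, there is $K$ such that $(\bar r(\eta'),K,M,\ell)$ is confining for all $M$ and all $\ell\geq4K$.
\item If $\eta=\eta_c$ and $c_*>\nu/\kappa$, there is $C_*$ such that $(\lceil c_*\log\ell\rceil,\lceil C_*\log\ell\rceil,\lceil\log\ell\rceil,\ell)$ is confining for large $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Let $v_0$ and $v_s$ be the barriers of Lemma~\ref{lem:strict} for $H$ and $H\cup\{s\}$. Put
$$V:=v_0+\sum_{s\in\Sigma}\big(1-|x-s|/K\big)_+(v_s-v_0).$$
The cutoffs have separated supports, so convexity gives $\Phi(V)\leq-c_0V+2d/K$ off $H\cup\Sigma$. Take $\theta=c_0/2$ and $K$ large.

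b) Choose $\kappa'<\kappa$ and $\xi\in(0,1)$ with $c_*\kappa'>\nu+2\xi$, and take $P,\delta$ from Lemma~\ref{lem:point}. With $\omega:=3-d+\xi\neq0$, let
$$\Gamma(x'):=-\omega^{-1}\big(D+\norm{x'}_2^2\big)^{\omega/2}.$$
By Taylor's formula, uniformly in $D\geq1$,
$$-\Delta\Gamma=\big(D+\norm{x'}_2^2\big)^{\omega/2-2}\big((d-1)D+\xi\norm{x'}_2^2+O(1)\big).$$
Fix $D$ large. Then
\begin{align*}
-\Delta\Gamma&\geq c(1+|x'|)^{1-d},\\
\Gamma^2&\leq C(1+|x'|)^{5-d+\xi}(-\Delta\Gamma).
\end{align*}
Define $P_\Sigma:=\sum_{s\in\Sigma}P(\cdot-s)$ and
$$W(x'):=\ell^{-\nu-2\xi}\sum_{s\in\Sigma\cup\{0\}}\Gamma(x'-s').$$
On $|x'|\leq2\ell+1$ we have $W=o(1)$ and, by Cauchy--Schwarz, $W^2=o(-\Delta W)$.

Let $V:=U+\varphi_{x_d}W+P_\Sigma$ off $H$, and $V:=1/\eta$ on $H$. Since $\varphi\asymp U$, we have $0\leq U+\varphi W\leq2U$. At any site, all terms of $P_\Sigma$ but one sum to $o(1)$. So $\Phi(P_\Sigma)\leq-\frac\delta2P_\Sigma$ off $\Sigma$. By \eqref{eq:null}, off $H\cup\Sigma$,
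$$\Phi(V)\leq\eta\varphi\Delta W+\varphi^2W^2-\tfrac\delta2P_\Sigma+4UP_\Sigma .$$
Above a fixed height, $4U\leq\delta/4$. Below that height, $\varphi\geq c$ and
$$P_\Sigma\leq Cr^{d-1}e^{-\kappa'r}\sum_{s\in\Sigma}(1+|x'-s'|)^{1-d}=o(-\Delta W).$$
Therefore $\Phi(V)\leq\frac\eta2\varphi\Delta W-\frac\delta4P_\Sigma\leq-2\theta V$ with $\theta=\ell^{-d-5}$. At distance at least $K$ from $H\cup\Sigma$ we have $V\leq CMe^{-\kappa'K}$, which is below $\theta/(8d)$ if $C_*$ is large.
\end{proof}

For $d\leq4$, Lemmas~\ref{lem:grow} and~\ref{lem:face} show that a critical face of width $\ell$ has capture range $(5-d+o(1))\kappa^{-1}\log\ell$.

\subsection{Confining the Whole Cascade}
We now group the seeds into \textit{clusters}. A single seed is a cluster. The union of disjoint clusters is a \textit{proper} cluster in each of the following cases, where distances refer to bounding boxes:
\begin{enumerate}[label=(R\arabic*)]
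\item a proper cluster and a seed within distance $r$;
\item a proper cluster and a seed within distance $2K$ that lies outside its box in at least two coordinates;
\item a proper cluster and $M$ seeds, each within distance $2K$ of it;
\item two seeds, or two proper clusters, within distance $10K$.
\end{enumerate}

\begin{lemma}\label{lem:glue}
Let an NOD relaxation have $\eta\leq\eta_c$, let $(r,K,M,\ell)$ be confining, and let $L>5\ell$. Suppose $\idx$ is partitioned into clusters with sides at most $\ell$ to which no rule applies. Then there is no full cascade.
\end{lemma}
\begin{proof}
Attach to each proper box $R$ the set $\Sigma_R$ of single seeds within distance $2K$. There are fewer than $M$ of them, and each lies directly above a face, at a height in $(r,2K]$. Regard every other single seed as a box with $\Sigma_R=\emptyset$. The $K$-neighborhoods $N_R$ of the sets $R\cup\Sigma_R$ are disjoint.

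For each face of $R$, take the function $V$ for the half-space that contains $R$ and is bounded by that face, together with the attached seeds above it. Let $V_R$ be the minimum of these $2d$ functions on $N_R$. Then $V_R\geq1/\eta$ on $R\cup\Sigma_R$. Inequality \eqref{eq:conf} forces $V<2\sigma<1/\eta$. So at any other site of $N_R$ the minimum is attained by a function satisfying \eqref{eq:conf} there, and $V_R\Ind_{N_R}$ satisfies it too. Also, $V_R\leq\theta/(8d)$ at distance $K$ from $R\cup\Sigma_R$.

Put $v:=\theta+\sum_RV_R\Ind_{N_R}$. The constant $\theta$ satisfies $\Phi(\theta)=\theta(\theta-2a+2\eta)\leq-\theta/2$. The cross term $2\theta V_R$ is cancelled by \eqref{eq:conf}. Neighborhoods that do not contain a given site contribute at most $\theta/4$ to $\Phi(v)$ there. So $\Phi(v)\leq0$ off the boxes and seeds, and their union is closed. Its pieces are small and pairwise nonadjacent, so it is not $\T_L$.
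\end{proof}

\section{Cascade Thresholds of the NOD Relaxation}\label{sec:thresholds}
In this section $p\to0$ and $r=O(\log(1/p))$. The integer $r$ is either constant or tends to infinity. Accordingly, $(G,\Lambda)$ denotes $(G_r,\Lambda_{d,r})$ or $(G_\infty,\Lambda_{d,\infty})$. Put
$$q:=-\log(1-p),\quad \ell_0:=(qr)^{-1/(d-1)},\quad N:=\ell_0/r .$$
A layer with $y\ell_0^{d-1}$ sites is empty with probability $e^{-y/r}$, and $p\ell_0^d\leq N$. Any fixed power of $1/p$ is $e^{o(N)}$.

The two propositions below adapt the nucleation construction and the decomposition of droplets in \cite{AL,holroyd}. The new difficulties are that $r$ may diverge and that rules (R2)--(R4) cross gaps longer than $r$.

\subsection{Cascades Above the Threshold}
\begin{proposition}\label{prop:upper}
Let $m:=\lceil\ell_0/\log^3(1/p)\rceil$ and $\rho:=\lfloor m/4\rfloor$. Suppose Lemma~\ref{lem:grow} applies to seeds at all heights $1\leq j\leq r$. If $(1+\varepsilon)\Lambda N\leq\log L=O(N)$ for a fixed $\varepsilon>0$, then the probability of a full cascade tends to $1$.
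\end{proposition}
\begin{proof}
Seeds on $d$ edges activate $[1,2m]^d$, with probability at least $p^{2dm}=e^{-o(N)}$. Suppose $[1,im]^d$ is active, with $i\geq2$. Above each of its $d$ upper faces take $m$ layers over a central cube of side $(i-1)m$. Require that no $r$ consecutive layers are empty and that the last layer is nonempty. Lemma~\ref{lem:grow} and the two-neighbor rule then activate $[1,(i+1)m]^d$.

Put $y_i:=((i-1)m/\ell_0)^{d-1}$. By Proposition~\ref{prop:HLR} and the Harris inequality \cite{grimmett}, each requirement has probability at least $(1-e^{-y_i/r})e^{-mG_r(y_i)/r}$. Comparison with integrals gives
\begin{align*}
\textstyle\sum_i mG_r(y_i)/r&\leq\Lambda_{d,r}N,\\
\textstyle-\sum_i\log(1-e^{-y_i/r})&\leq Cr^{1/(d-1)}\ell_0/m=o(N).
\end{align*}
So a cube with a suitable side in $[p^{-3},2p^{-3}]$ is activated on an event that depends only on its own seeds and has probability at least $e^{-(d\Lambda+o(1))N}$. The torus contains $L^de^{-o(N)}$ disjoint such cubes. With probability tending to $1$, one of them is activated and every axis-parallel segment of length $\lceil p^{-3}/2\rceil$ contains a seed. Lemma~\ref{lem:grow} with $j=1$ then adds layers until the torus is full.
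\end{proof}

\subsection{No Cascades Below the Threshold}
\begin{proposition}\label{prop:lower}
Let $\eta\leq\eta_c$ and $\ell:=\lceil p^{-1/(d-1)}\log(1/p)\rceil$. Suppose $(r,K,M,\ell)$ is confining, with $K=O(r)$ and $M\to\infty$. If $L>5\ell$ and $\log L\leq(1-\varepsilon_0)\Lambda N$ for a fixed $\varepsilon_0>0$, then the probability of a full cascade tends to $0$.
\end{proposition}
\begin{proof}
Choose $\varepsilon$ small and $B$ large so that $g(y):=G(y+\varepsilon)$ satisfies
\begin{equation}\label{eq:choice}
(1-\varepsilon)\int_0^{B/d}g(z^{d-1})\,dz>(1-\varepsilon_0)\Lambda .
\end{equation}
The function $g$ is convex, decreasing and positive. For small $p$ we have $g\leq G_r$ on $(0,(3B)^{d-1}]$. Write $g_0:=g(0)$.

We consider boxes $R$ with $\per(R)\leq3B\ell_0$, and write their vectors of side lengths as $\ell_0\alpha$. Let $\pi(R)$ be the probability that $\idx$ contains a proper cluster with bounding box $R$. Every proper cluster was formed by a rule, and we call a constituent with the largest $\per$ its \textit{main part}. Its own $\per$ is at most twice that of the main part plus $10dK$. Following main parts, a cluster with $\per>n\geq30dK$ therefore contains one with $\per\in[n/3,n]$.

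\textit{Step 1: the cost of a box.} Let $\Psi(\alpha)$ be the infimum of
$$\int\sum_ig\Big(\prod_{j\neq i}x_j\Big)dx_i$$
over coordinatewise increasing polygonal paths from $0$ to a point that dominates $\alpha$. Then $\Psi$ is nondecreasing and $\Psi(\alpha)\leq g_0\norm\alpha_1$. Since $g$ decreases, concatenating paths shows that $\Psi$ is subadditive. It also shows that, for $\alpha'\leq\alpha$,
\begin{equation}\label{eq:incr}
\Psi(\alpha)-\Psi(\alpha')\leq J:=\sum_ig\Big(\prod_{j\neq i}\alpha'_j\Big)(\alpha_i-\alpha'_i).
\end{equation}
We also need the following version of Holroyd's variational principle:
\begin{equation}\label{eq:var}
\Psi(\alpha)\geq d\int_0^{\norm\alpha_1/d}g(z^{d-1})\,dz .
\end{equation}
Along a path put $s:=\norm x_1$, $y:=(s/d)^{d-1}$ and $F:=(s/d)^d-\prod_jx_j\geq0$. Bounding $g$ below by its tangent at $y$ shows that the cost is at least $\int g(y)\,ds+\int|g'(y)|\,dF$. The second integral is nonnegative by integration by parts, because $|g'(y)|$ decreases along the path and $F$ starts at $0$. This proves \eqref{eq:var}.

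\textit{Step 2: small clusters.} For each $\lambda>0$ there is $Z>0$ such that, if $n:=\per(R)\leq Z\ell_0$, then
\begin{equation}\label{eq:small}
\pi(R)\leq CK^2p^2n^{2d}e^{-(\lambda+1)n/r}.
\end{equation}
Indeed, the box of a cluster has no $10K$ consecutive empty layers. Cutting its longest side into blocks gives $\pi(R)\leq x^m$, with $x:=10Kpn^{d-1}\leq CZ^{d-1}$ and $m:=\lfloor n/(10dK)\rfloor$. If $m\geq2$, write $x^m=x^2x^{m-2}$, use $K=O(r)$, and take $Z$ small. If $m<2$, then $n/r$ is bounded and $\pi(R)\leq(pn^d)^2$.

Give a cluster, or its box, the \textit{weight} $w:=1+\per/r$, and call it \textit{small} if $\per\leq Z\ell_0$. By \eqref{eq:small}, the numbers $\pi e^{\lambda w}$ for the small boxes inside a given $R$ are uniformly $o(1)$. Their sum is at most $C\ell_0^dp^2r^C=o(N)$. By the BK inequality \cite{BK}, the probability that $R$ contains disjoint small proper clusters of total weight at least $h$ is at most
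\begin{equation}\label{eq:weight}
e^{-\lambda h}\prod(1-\pi e^{\lambda w})^{-1}=e^{-\lambda h+o(N)}.
\end{equation}

\textit{Step 3: crossing a thin shell.} For $R'\subseteq R$, let $\mathcal D(R',R)$ be the increasing event that a proper cluster with box $R'$ can be enlarged to box $R$ by successive rules, using disjoint clusters in $\idx$. Put $t:=\norm{\alpha-\alpha'}_1$. We claim that there is $T>0$ such that, uniformly for $t<T$,
\begin{equation}\label{eq:cross}
\Prob(\mathcal D(R',R))\leq e^{-(1-\varepsilon)NJ+o(N)}.
\end{equation}

The set $R\setminus R'$ consists of $2d$ \textit{slabs} above the faces of $R'$ and a \textit{corner region}, whose sites lie outside $R'$ in at least two coordinates. Cut each slab into blocks of $r$ layers, which gives at most $tN+2d$ blocks. Call a step \textit{regular} if it applies (R1) to a seed outside the corner region. Call a block \textit{defective} if one of its layers is added by a step that is not regular. A regular step adds at most $r$ layers, and the last of them contains a seed of the slab. So outside the defective blocks, no $r$ consecutive slab layers are empty.

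Suppose at most $\varepsilon_1tN$ blocks are defective, with $\varepsilon_1<1/2$. They can be chosen in at most $e^{\mathsf h(\varepsilon_1)(tN+2d)}$ ways, where $\mathsf h$ is the binary entropy. Apply Proposition~\ref{prop:HLR} to each remaining run of layers. The total probability of this case is at most
$$\exp\big(-NJ+(2g_0\varepsilon_1+\mathsf h(\varepsilon_1))tN+O(1)\big).$$
Since $J\geq g((3B)^{d-1})t$, this satisfies \eqref{eq:cross} for a small fixed $\varepsilon_1$.

Suppose instead that more blocks are defective. As $K=O(r)$, a step that uses a corner seed or (R3) makes $O(1)$ blocks defective. A step (R4) makes $O(w)$ blocks defective, where $w$ is the weight of the added cluster. So for a fixed $\varepsilon_2\in(0,1)$, one of three quantities is at least $\varepsilon_2tN$: the number of corner seeds, the ratio $|\idx\cap R|/M$, or the total weight of the added proper clusters.

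Fix $\lambda:=2g_0/\varepsilon_2$, then $Z$ from Step 2, and then
$$T\leq\min\big(Z/3,\ g_0e^{-\lambda}(3B)^{2-d}\big).$$
The number of corner seeds has mean at most $t^2(3B)^{d-2}N$, and $|\idx\cap R|$ has mean $O(N)$. Chernoff bounds with parameters $\lambda$ and $\lambda/M$ show that the first two alternatives have probability at most $e^{-g_0tN+o(N)}$. In the third we may assume that all the clusters are small. Indeed, a cluster that is not small contains a small one of weight at least $ZN/3\geq tN$. So \eqref{eq:weight} gives the same bound. Since $J\leq g_0t$, this proves \eqref{eq:cross}.

\textit{Step 4: induction on the size.} We claim that, uniformly in $R$,
\begin{equation}\label{eq:main}
\pi(R)\leq e^{-(1-\varepsilon)N\Psi(\alpha)+o(N)}.
\end{equation}
For $\norm\alpha_1\leq Z$ this follows from \eqref{eq:small}, since $\lambda\geq g_0$. Otherwise take a cluster $X$ with box $R$. Follow main parts to the last cluster $X'$ whose box $R'$ satisfies $\norm{\alpha-\alpha'}_1<T$. Let $X_1$ be the main part of $X'$. Let $X_2$ be the other part if (R4) formed $X'$; if not, put $\alpha^{(2)}=0$ and omit $X_2$ below.

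The boxes $R_1,R_2$ of these parts satisfy $\norm{\alpha^{(i)}}_1\leq\norm\alpha_1-T$ and $\alpha'\leq\alpha^{(1)}+\alpha^{(2)}+o(1)$. The sets $X\setminus X'$, $X_1$, $X_2$ are disjoint, so the BK inequality gives
$$\pi(R)\leq\sum_{R',R_1,R_2}\Prob(\mathcal D(R',R))\,\pi(R_1)\,\pi(R_2).$$
The sum has $e^{o(N)}$ terms, and Step 1 gives
$$\Psi(\alpha)\leq J+\Psi(\alpha^{(1)})+\Psi(\alpha^{(2)})+o(1).$$
So \eqref{eq:main} follows from \eqref{eq:cross} after at most $\lceil3B/T\rceil$ induction steps.

Finally, start from the single seeds and apply the rules until none applies or some cluster has $\per\geq B\ell_0$. In the first case Lemma~\ref{lem:glue} excludes a full cascade. In the second, some cluster has $\per\in[B\ell_0,3B\ell_0]$. There are $L^de^{o(N)}$ possible boxes for it. By \eqref{eq:choice}, \eqref{eq:var} and \eqref{eq:main}, this case has probability tending to $0$.
\end{proof}

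\subsection{The Three Regimes}
\begin{theorem}\label{thm:main}
Fix $d\geq2$, $\tau\in(1,2)$ and an NOD relaxation on $\T_L$ with coupling $\eta=\sqrt{\gamma/k}$. Let $L\to\infty$.
\begin{enumerate}[label=\roman*)]
\item If $\eta<\eta_c$, then $p_c\asymp(\log L)^{1-d}$. If also $\tau\leq4/3$ and $\eta$ is not a jump of $r=r(\eta)$, then
$$\frac{\Lambda_{d,r}^{d-1}}{r^d(\log L)^{d-1}}$$
is a sharp threshold. For $d\leq4$, $r(\eta)\to\infty$ as $\eta\uparrow\eta_c$.
\item If $\eta=\eta_c$ and $d\leq4$, then
\begin{equation}\label{eq:law}
\Big(\frac{\kappa}{5-d}\Big)^d\frac{\Lambda_{d,\infty}^{d-1}}{(\log L)^{d-1}(\log\log L)^d}
\end{equation}
is a sharp threshold. If $\eta=\eta_c$ and $d\geq5$, then $p_c\,(\log L)^{d-1}(\log\log L)^d\to\infty$.
\item If $\eta>\eta_c$, then $p_c\leq L^{-c}$ for some $c>0$ and all large $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
The relation $\log L=\Lambda N$ is equivalent to $q=\Lambda^{d-1}r^{-d}(\log L)^{1-d}$.

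i) Proposition~\ref{prop:upper} applies with $r(\eta)$, by Lemma~\ref{lem:grow} a). Proposition~\ref{prop:lower} applies with $\bar r(\eta')$ for any $\eta'\in(\eta,\eta_c)$, by Lemma~\ref{lem:face} a). This gives the order of $p_c$. Under the extra assumptions, Proposition~\ref{prop:range} iii) gives $\bar r(\eta')=r(\eta')=r(\eta)$ for $\eta'$ near $\eta$, so the bounds match.

If $r$ stayed bounded, some fixed set $H\cup\{je\}$ would be closed along a sequence $\eta\uparrow\eta_c$. A subsequential limit of its limit states would be a barrier at $\eta_c$. For $d\leq4$ this contradicts Lemma~\ref{lem:grow} b).

ii) Let $p$ be a constant multiple of $(\log L)^{1-d}(\log\log L)^{-d}$. Then $\log\rho\sim\log\ell\sim\log\log L$. By Lemma~\ref{lem:grow} b), Proposition~\ref{prop:upper} applies with $r\sim c_*\log\log L$ whenever $0<c_*<\nu/\kappa$. By Lemma~\ref{lem:face} b), Proposition~\ref{prop:lower} applies whenever $c_*>\nu/\kappa$. Letting $c_*\to\nu/\kappa$ proves both assertions.

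iii) By Lemma~\ref{lem:grow} c), a fully seeded cube of a large fixed side activates the torus. For $p=L^{-c}$ with $c$ small, such a cube exists with probability tending to $1$.
\end{proof}

In the plane, the threshold in i) is $\pi^2/(3r(r+1)\log L)$. Weak coupling gives $r=2$ and Holroyd's constant, as the equivalence theorem of \cite{source} requires. For $\tau\leq4/3$, the opinions of inactive agents thus affect the leading term only through the integer $r$. The constant falls to zero in infinitely many steps, which accumulate at $\eta_c$.

\section{The NOD Relaxation Goes Beyond Finite-Range Threshold Models}\label{sec:beyond}
One might try to reproduce subthreshold signaling with an LTM that has a larger neighborhood and refitted weights. In the plane, any such translation-invariant finite-range model activates $x$ once $x+X$ is active for some $X$ in a fixed finite family of finite nonempty subsets of $\Z^2\setminus\{0\}$. By \cite{BSU,BBPS,BDMS}, the critical density of every rule of this form is bounded away from zero, or is $L^{-\Theta(1)}$, or has order
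$$(\log L)^{-1/n}\quad\text{or}\quad\big((\log\log L)^2/\log L\big)^{1/n}$$
for an integer $n\geq1$. The order $(\log L)^{-1}(\log\log L)^{-2}$ of \eqref{eq:law} is not on this list. So no such rule matches the critical NOD relaxation, even up to a constant factor, although \eqref{eq:NOD} couples only nearest neighbors.

The critical front is also sensitive enough that seeds are unnecessary. An isolated agent activates only if its input exceeds $(1-\mu)^2/(4k)=\gamma\tau$. Cascades caused by smaller inputs were simulated in \cite{source}. The next theorem gives their exact onset at the critical coupling.

\begin{theorem}\label{thm:input}
Let $2\leq d\leq4$ and $\tau\in(1,2)$, and consider an NOD relaxation with $\eta=\eta_c$. Put $\beta_c:=(\sigma-d\eta_c)^2<\tau$. Start \eqref{eq:NOD} at $z=0$, and give each agent the constant input $\gamma\beta$ independently with probability $p$. If $\beta\leq\beta_c$, then no agent activates, for any $p$. If $\beta>\beta_c$ is fixed, then \eqref{eq:law} is a sharp threshold for a full cascade.
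\end{theorem}
\begin{proof}
If $\beta\leq\beta_c$, the constant $v=\sigma-d\eta$ satisfies $\Phi(v)+\beta\leq0$. It therefore bounds all iterates of \eqref{eq:iter}.

Let $\beta>\beta_c$. Replacing the inputs by seeds enlarges the cascade, so the lower bound follows from Theorem~\ref{thm:main}. For the upper bound, note that $u^2-2(\sigma-d\eta)u+\beta$ has no real root. Hence the scalar iteration $u\mapsto\psi(2d\eta u+\beta)$ from $0$ reaches $1/\eta$ after finitely many steps, say $n_0$. So a site activates if all sites within distance $n_0$ receive the input. The first cube in the proof of Proposition~\ref{prop:upper} is thus activated with probability at least $p^{Cm}=e^{-o(N)}$. This event combines with the later ones by the Harris inequality, after enlarging each of the disjoint cubes by $n_0$. The rest of that proof uses seeds only through Lemma~\ref{lem:grow} b), which also covers inputs.
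\end{proof}

The threshold does not depend on $\beta>\beta_c$. Weakening a source shortens its capture range by a bounded amount, and the range itself diverges. In the LTM, an input $\beta<\tau$ only lowers thresholds, and a network without seeds stays inactive.

\section{Conclusion}\label{sec:conclusion}
For the two-neighbor rule on the lattice, subthreshold signaling affects the onset of full cascades through the capture range of a pinned front. Below the critical coupling this range is finite, and the order of the LTM threshold survives. Above it, a bounded nucleus invades the network. At the critical coupling, in dimensions two to four, the range grows with the front. This yields a sharp threshold that subthreshold inputs share with seeds and that, in the plane, no finite-range threshold model attains.

Three cases are not settled here. We do not determine the sharp constant at the jumps of $r$. For $\tau>4/3$, the sharp constant below $\eta_c$ would follow from $r=\bar r$, which we prove only for $\tau\leq4/3$. For $d\geq5$ we show that the order in \eqref{eq:law} fails, but we do not identify its replacement.

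\begin{thebibliography}{99}
\bibitem{granovetter} M. Granovetter, ``Threshold models of collective behavior,'' \emph{Amer. J. Sociol.}, vol. 83, 1978.
\bibitem{watts} D. J. Watts, ``A simple model of global cascades on random networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 99, 2002.
\bibitem{centola} D. Centola and M. Macy, ``Complex contagions and the weakness of long ties,'' \emph{Amer. J. Sociol.}, vol. 113, 2007.
\bibitem{source} I. X. Belaustegui, H. Sinhmar, L.-W. Kong, A. M. Hein, and N. E. Leonard, ``A continuous-time and state-space relaxation of the linear threshold model with nonlinear opinion dynamics,'' arXiv:2603.29214, 2026.
\bibitem{nod} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{AL} M. Aizenman and J. L. Lebowitz, ``Metastability effects in bootstrap percolation,'' \emph{J. Phys. A}, vol. 21, 1988.
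\bibitem{holroyd} A. E. Holroyd, ``Sharp metastability threshold for two-dimensional bootstrap percolation,'' \emph{Probab. Theory Related Fields}, vol. 125, 2003.
\bibitem{BBDM} J. Balogh, B. Bollob\'as, H. Duminil-Copin, and R. Morris, ``The sharp threshold for bootstrap percolation in all dimensions,'' \emph{Trans. Amer. Math. Soc.}, vol. 364, 2012.
\bibitem{DH} H. Duminil-Copin and I. Hartarsky, ``Sharp metastability transition for two-dimensional bootstrap percolation with symmetric isotropic threshold rules,'' arXiv:2303.13920.
\bibitem{BSU} B. Bollob\'as, P. Smith, and A. Uzzell, ``Monotone cellular automata in a random environment,'' \emph{Combin. Probab. Comput.}, vol. 24, 2015.
\bibitem{BBPS} P. Balister, B. Bollob\'as, M. Przykucki, and P. Smith, ``Subcritical $\mathcal U$-bootstrap percolation models have non-trivial phase transitions,'' \emph{Trans. Amer. Math. Soc.}, vol. 368, 2016.
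\bibitem{BDMS} B. Bollob\'as, H. Duminil-Copin, R. Morris, and P. Smith, ``Universality for two-dimensional critical cellular automata,'' \emph{Proc. London Math. Soc.}, vol. 126, 2023.
\bibitem{HLR} A. E. Holroyd, T. M. Liggett, and D. Romik, ``Integrals, partitions, and cellular automata,'' \emph{Trans. Amer. Math. Soc.}, vol. 356, 2004. Numbering as in arXiv:math/0302216.
\bibitem{keener} J. P. Keener, ``Propagation and its failure in coupled systems of discrete excitable cells,'' \emph{SIAM J. Appl. Math.}, vol. 47, 1987.
\bibitem{CB} A. Carpio and L. L. Bonilla, ``Depinning transitions in discrete reaction-diffusion equations,'' \emph{SIAM J. Appl. Math.}, vol. 63, 2003.
\bibitem{munif} H. Munif, A. Couthures, V. S. Varma, S. Lasaulce, and I.-C. Morarescu, ``Robust action clusters and cascades in opinion dynamics with heterogeneous action thresholds,'' arXiv:2611.21446, 2026.
\bibitem{MP} E. Mitidieri and S. I. Pohozaev, ``A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities,'' \emph{Proc. Steklov Inst. Math.}, vol. 234, 2001.
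\bibitem{grimmett} G. Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.
\bibitem{BK} J. van den Berg and H. Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol. 22, 1985.
\end{thebibliography}

\end{document}
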